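# The Exact Step Size Threshold of FISTA and Monotone FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the longest constant step that can be used in FISTA and in its monotone version MFISTA for minimizing a sum $f+g$ of convex functions, where $\nabla f$ has Lipschitz constant $L(f)$ and proximal maps are computed exactly. Beck and Teboulle proved an $O(1/k^2)$ rate for both methods with step $1/L$, provided that $L\ge L(f)$. We show that the sharp condition is $L\ge\frac34L(f)$. Under this condition their error bound holds unchanged for FISTA. For MFISTA it holds unchanged when $f$ is quadratic, and within a factor of 15 in general. For every ratio $L/L(f)<\frac34$ we construct a total variation deblurring problem and a starting point for which both methods strictly decrease the objective at every iteration, yet never approach the optimal value. It follows that the best leading constant obtainable in FISTA's bound by tuning the step is $\frac32L(f)$, in place of $2L(f)$. It also follows that the step $1/(8\lambda)$ of the FGP denoising method can be raised to $1/(6\lambda)$, and no further if its bound is to hold for all image sizes.

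## 1 Introduction

In this paper we ask how far the step size assumption of two widely used accelerated methods can be relaxed. Both methods address the convex problem

$$\min_{x}\{F(x)\equiv f(x)+g(x)\},\tag{1.1}$$

in which $f$ has an $L(f)$-Lipschitz gradient and $g$ may be nonsmooth. A leading example is the constrained total variation (TV) deblurring model

$$\min_{x\in C}\ \|\mathcal A(x)-b\|^2+2\lambda\,\mathrm{TV}(x).\tag{1.2}$$

The first method is FISTA [3]. The second is MFISTA, which Beck and Teboulle introduced in [4] for problem (1.2). It discards any trial point that would increase the objective, and it was markedly more stable than FISTA in their experiments. Each method takes an input $L\ge L(f)$, uses the step $1/L$, and satisfies

$$F(x_k)-F(x^*)\le\frac{2L\|x_0-x^*\|^2}{(k+1)^2}.\tag{1.3}$$

The unaccelerated method ISTA converges for all steps below $2/L(f)$. This raises two questions. How much of the interval between $1/L(f)$ and $2/L(f)$ is available to FISTA? And does the monotonicity test make more of it available to MFISTA?

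The proofs in [3, 4] need the quadratic model with curvature $L$ to lie above $f$ at each trial point. The later analyses of these methods that we know of keep this requirement, through either a bound on the step or backtracking; see for instance [2, 5, 15]. Longer steps are allowed by the over-relaxed schemes of Yamagishi and Yamada [16] and of Zibetti, Helou and Pipa [17], which modify the iteration. The "greedy FISTA" of Liang, Luo and Schönlieb [11] uses steps of about $1.3/L(f)$, together with restarts and a safeguard that shrinks the step.

The number $4/3$ is familiar from linear stability analysis. For quadratic $f$ and $g=0$, Nesterov's iteration with momentum tending to one becomes unstable at steps above $4/(3L(f))$; see, e.g., the stability regions in [7]. The same number occurs for augmented Lagrangian and primal-dual methods with linear coupling [8, 1]. These results give no rate for FISTA on the general problem (1.1). Linear instability also says nothing about MFISTA, which rejects growing oscillations.

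For the usual step, the constant in (1.3) is asymptotically attained on a linear example of Taylor, Hendrickx and Glineur [14]; see also [13]. A smaller error than any obtained here, $L(f)\|x_0-x^*\|^2/(k+1)^2$, is achieved by OptISTA [9]. That is a different method, whose coefficients depend on the total number of iterations. Our subject is FISTA and MFISTA exactly as they are stated in [4].

**Contributions**

We answer both questions.

1. For $L\ge\frac34L(f)$, endpoint included, (1.3) holds for FISTA on every problem (1.1). It holds for MFISTA whenever $f$ is quadratic, which covers (1.2). For MFISTA with general $f$ it holds with an extra factor of 15 (Theorem 3.1).
2. For every ratio $L/L(f)<\frac34$, both methods fail to converge in value on an instance of (1.2) with two pixels (Theorem 4.1). Every step in this example is a strict descent step, so the monotonicity test never intervenes.
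3. The bound (1.3) is asymptotically tight throughout the enlarged range (Proposition 4.1). For the dual denoising method FGP of [4], the corresponding sharp step is $1/(6\lambda)$ (Corollary 5.1).

The main tool is Lemma 3.2. When $L<L(f)$, the basic inequality of [3] fails by an explicit amount. The lemma shows that this same amount reappears, with the opposite sign, in the next iteration. Combining convexity inequalities across several iterations is an idea that we borrow from performance estimation [6, 14] and from integral quadratic constraints [10].

**Outline of the paper**

Section 2 recalls the algorithms and collects preliminary facts. Section 3 proves the rate of convergence. Section 4 constructs the examples that show it cannot be extended, and Section 5 treats FGP. Elementary estimates on the momentum sequence are proved in the appendix.

**Notations** The space $\mathbb E$ is finite dimensional and Euclidean. The Bregman distance of $f$ is $D(p,q)=f(p)-f(q)-\langle\nabla f(q),p-q\rangle$, and $\mathcal T_\ell(s)=(|s|-\ell)_+\operatorname{sgn}(s)$ is the shrinkage operator.

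## 2 The Model and the Two Algorithms

### 2.1 FISTA and MFISTA

We make the following assumptions on problem (1.1).

- $g:\mathbb E\to(-\infty,+\infty]$ is proper, closed and convex.
- $f:\mathbb E\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L(f)$-Lipschitz.
- The set $X_*$ of minimizers is nonempty. The optimal value is denoted by $F_*$.

For $L>0$ let
$$p_L(y)=\operatorname*{argmin}_x\Big\{g(x)+\tfrac L2\big\|x-y+\tfrac1L\nabla f(y)\big\|^2\Big\}.$$
Let $t_0=0$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$, so that $t_1=1$ and $t_{k+1}^2-t_{k+1}=t_k^2$. For $k\ge1$ put $\beta_k=(t_k-1)/t_{k+1}$. The two methods can be written together.

> **FISTA / MFISTA**
>
> **Input:** $L>0$.
>
> **Step 0.** Take $y_1=x_0\in\mathbb E$.
>
> **Step k.** ($k\ge1$) Compute $z_k=p_L(y_k)$ and do one of the following.
>
> *Accept:* $\ x_k=z_k,\quad y_{k+1}=x_k+\beta_k(z_k-x_{k-1})$.
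>
> *Reject:* $\ x_k=x_{k-1},\quad y_{k+1}=x_k+\frac{t_k}{t_{k+1}}(z_k-x_{k-1})$.

FISTA always accepts. MFISTA accepts if $F(z_k)<F(x_{k-1})$ and rejects if $F(z_k)>F(x_{k-1})$. Ties may be broken arbitrarily.

### 2.2 Preliminaries

We use the standard bounds [12, Theorem 2.1.5]

$$\frac1{2L(f)}\|\nabla f(p)-\nabla f(q)\|^2\le D(p,q)\le\frac{L(f)}2\|p-q\|^2,\tag{2.1}$$

and the Cauchy–Schwarz inequality in the form

$$\sum_i c_i\|p_i\|^2\ge\Big(\sum_i c_i^{-1}\Big)^{-1}\Big\|\sum_ip_i\Big\|^2\qquad(c_i>0).\tag{2.2}$$

The analysis involves several scalar sequences. For $k\ge0$ let $\sigma_k=t_{k+1}-t_k$ and $r_k=t_k\sigma_k$. Let $\mu_0=0$, and for $k\ge1$ let

$$\mu_k=\frac{t_k^2}{1+\beta_k},\qquad \omega_k=1-\frac{t_k}{\mu_k},\qquad \nu_k=\mu_k+\mu_{k-1}-t_k^2,\qquad\gamma_k=\beta_{k+1}-\beta_k .$$

Finally, let $\zeta_1=0$ and $\zeta_k=(\omega_k^{-1}+\beta_k^{-1}+1)^{-1}$ for $k\ge2$. The next lemma is proved in the appendix.

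**Lemma 2.1.** *(a) The sequence $\sigma_k=t_{k+1}/(t_k+t_{k+1})$ decreases from $1$ to the limit $\frac12$. For $k\ge1$,*
$$t_k\ge\tfrac{k+1}2,\qquad\mu_k=t_kt_{k+1}\sigma_k,\qquad \omega_k=\big(1-\tfrac1{t_k}\big)\big(1-\tfrac1{t_{k+1}}\big),\qquad t_k-r_{k-1}=t_k\sigma_{k-1}.$$

*(b) For $k\ge1$,*
$$\zeta_k+\frac{\sigma_{k-1}}{(\sigma_{k-1}+\sigma_k)\,t_{k+1}}\ge\frac13 .$$

*(c) We have $\nu_1=0$, and $\nu_k/t_k^2$ is positive and nonincreasing for $k\ge2$.*

*(d) For $k\ge2$ we have $0<\gamma_{k-1}\le2\gamma_k$ and $2\gamma_{k-1}\le1-\beta_k$.*

## 3 The Rate of Convergence for Steps up to $4/(3L(f))$

This section proves the following result.

**Theorem 3.1.** *Suppose that $L\ge\frac34L(f)$, and let $\{x_k\}$ be generated by FISTA or MFISTA. Then for every $k\ge1$ and $x^*\in X_*$,*

$$F(x_k)-F_*\le M\,\frac{L\|x_0-x^*\|^2}{2t_k^2}\le M\,\frac{2L\|x_0-x^*\|^2}{(k+1)^2}.$$

*Here $M=1$ for FISTA, $M=1$ for MFISTA if $f$ is quadratic, and $M=15$ for MFISTA in general.*

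### 3.1 One Iteration

Divide $F$ by $L$, translate $x^*$ to the origin, move the linear term $\langle\nabla f(x^*),\cdot\rangle$ from $f$ to $g$, and subtract constants. Both algorithms are invariant under these operations. We may therefore assume throughout Section 3 that

$$L=1,\qquad x^*=0,\qquad f(0)=g(0)=0,\qquad\nabla f(0)=0,\qquad0\in\partial g(0).$$

Since $L(f)\le\frac43$, the bounds (2.1) give

$$\tfrac38\|\nabla f(p)-\nabla f(q)\|^2\le D(p,q)\le\tfrac23\|p-q\|^2.\tag{3.1}$$

Write $v_k=F(x_k)$ and

$$w_k=y_k-x_{k-1},\qquad d_k=z_k-x_{k-1},\qquad G_k=y_k-z_k,\qquad a_k=\nabla f(y_k).$$

The optimality condition defining $z_k$ says that $\xi_k:=G_k-a_k\in\partial g(z_k)$. We measure the progress of step $k$ by

$$K_k=\tfrac12\big(\|w_k\|^2-\|d_k\|^2\big)=\langle G_k,d_k\rangle+\tfrac12\|G_k\|^2,$$
$$N_k=\tfrac12\big(\|y_k\|^2-\|z_k\|^2\big)=\langle G_k,z_k\rangle+\tfrac12\|G_k\|^2 .$$

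As in [4], let $u_0=x_0$ and $u_k=x_{k-1}+t_kd_k$, and put $U_k=\frac12\|u_k\|^2$. Both update rules give $u_k=x_k+t_{k+1}w_{k+1}$. Hence $u_k=u_{k-1}-t_kG_k$. Since also $u_k=z_k+(t_k-1)d_k$, we obtain

$$U_{k-1}-U_k=t_kN_k+t_{k-1}^2K_k.\tag{3.2}$$

Finally, define

$$\pi_k=D(z_k,y_k)-\tfrac12\|G_k\|^2,\qquad P_k=g(x_{k-1})-g(z_k)+\langle\xi_k,d_k\rangle\ge0 .$$

The assumption $L\ge L(f)$ in [3, 4] serves to ensure that $\pi_k\le0$. Here $\pi_k$ may be positive.

When $k$ is fixed, we drop the index $k$, mark the index $k+1$ by a prime, and write $x=x_{k-1}$. If $x_0\notin\operatorname{dom}g$, then $F(x_0)$ and $P_1$ are infinite. They enter the proof of the theorem only with coefficient zero, and such terms are to be omitted.

**Lemma 3.1.** *For every $k\ge1$, with $x\in\operatorname{dom}g$ in the first relation,*

$$K=F(z)-F(x)+D(x,y)+P-\pi,\tag{3.3}$$
$$N\ge F(z)+D(0,y)-\pi,\tag{3.4}$$
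$$N\ge\tfrac14\|a\|^2+\tfrac12\|\xi\|^2.\tag{3.5}$$

**Proof:** For any point $p$,
$$\langle a,z-p\rangle=f(z)-f(p)+D(p,y)-D(z,y).$$
Taking $p=x$ and adding $\langle\xi,d\rangle=g(z)-g(x)+P$ gives (3.3). Taking $p=0$ and adding $\langle\xi,z\rangle\ge g(z)$ gives (3.4).

Next, $z=y-a-\xi$ yields
$$N=\langle a,y\rangle+\langle\xi,z\rangle-\tfrac12\|a\|^2+\tfrac12\|\xi\|^2 .$$
Here $\langle\xi,z\rangle\ge0$ by monotonicity of $\partial g$, and $\langle a,y\rangle=D(0,y)+D(y,0)\ge\frac34\|a\|^2$ by (3.1). This proves (3.5). □

If $y=x\in\operatorname{dom}g$, then (3.3) and (3.1) give $F(z)\le F(x)-\frac13\|G\|^2$. Such a step can be rejected only if $z=x$, and in that case the two update rules coincide. Since $y_1=x_0$ and $\beta_1=0$, we may regard steps 1 and 2 as accepted.

### 3.2 Two Consecutive Iterations

The term $\pi_k$ is subtracted in (3.3) and (3.4). We now show that it is added in a lower bound for $K_{k+1}$.

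**Lemma 3.2.** *Let $\Gamma=\pi+D(y,y')-\frac12\|a'-a\|^2$.*

*(a) If step $k$ is accepted, then*
$$K'\ge\Gamma+\beta\big(F(z)-F(x)\big)+\beta D(x,z)+D(y',z).$$

*(b) If step $k$ is rejected and $\theta=1-t/t'$, then*
$$K'\ge\Gamma+(1-\theta)\big(F(z)-F(x)\big)-\theta P+(1-\theta)D(x,y')-(2-\theta)D(z,y').$$

**Proof:** Since $G'-(\xi'-\xi)=G+a'-a$, we have

$$\langle\xi'-\xi,G'\rangle-\tfrac12\|G'\|^2=\tfrac12\|\xi'-\xi\|^2-\tfrac12\|G+a'-a\|^2\ge-\tfrac12\|G+a'-a\|^2 .$$

The three-point identity $\langle a'-a,G\rangle=D(z,y')-D(z,y)-D(y,y')$ shows that the last expression equals $\Gamma-D(z,y')$. Now $K'=\langle G',w'\rangle-\frac12\|G'\|^2$, $G'=a'+\xi'$ and $w'=d'+G'$. Therefore

$$K'\ge\langle a',w'\rangle+\langle\xi,w'\rangle+\langle\xi'-\xi,d'\rangle+\Gamma-D(z,y').\tag{3.6}$$

(a) Here $w'=y'-z=\beta d$ and $d'=z'-z$. Monotonicity of $\partial g$ gives $\langle\xi'-\xi,d'\rangle\ge0$, and convexity gives $\langle\xi,w'\rangle\ge\beta(g(z)-g(x))$. Moreover,

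$$\begin{aligned}\langle a',w'\rangle&=\beta\langle\nabla f(z),d\rangle+\langle a'-\nabla f(z),y'-z\rangle\\&=\beta\big(f(z)-f(x)+D(x,z)\big)+D(z,y')+D(y',z).\end{aligned}$$

Substitution in (3.6) proves (a).

(b) Here $w'=(1-\theta)d$ and $d'=z'-x$. Two subgradient inequalities give

$$\langle\xi',z'-x\rangle\ge g(z')-g(x)\ge g(z)-g(x)+\langle\xi,z'-z\rangle=\langle\xi,z'-x\rangle-P,$$

that is, $\langle\xi'-\xi,d'\rangle\ge-P$. In addition,

$$\langle\xi,w'\rangle=(1-\theta)\big(g(z)-g(x)+P\big),$$
$$\langle a',w'\rangle=(1-\theta)\big(f(z)-f(x)+D(x,y')-D(z,y')\big).$$

Substitution in (3.6) proves (b). □

We combine the two lemmas with weights that cancel $\pi$. The term $-\frac12\|a'-a\|^2$ must then be offset by Bregman distances. In an accepted step these connect $y$ to $y'$ in two ways: directly, and along the path $y,x,z,y'$ of length three. By (2.2) their limiting combined weight is $1+\frac13$, which explains the threshold.

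**Lemma 3.3.** *Let $e_k=\frac16\|d_k\|^2$ if step $k$ is rejected and $f$ is not quadratic, and let $e_k=0$ otherwise. Then for $k\ge1$,*

$$\begin{aligned}t_k^2v_k-t_{k-1}^2v_{k-1}\le{}& t_kN_k+(\mu_k-t_k)K_k+\mu_kK_{k+1}\\&+\tfrac38\big(r_k\|a_{k+1}\|^2-r_{k-1}\|a_k\|^2\big)+e_k.\end{aligned}\tag{3.7}$$

**Proof:** Let $S=tN+\mu\omega K+\mu K'$, and note that $\mu\omega=\mu-t\ge0$. When (3.3), (3.4) and Lemma 3.2 are inserted in $S$, the terms in $\pi$ cancel. We claim that

$$S+e_k\ge t_k^2v_k-t_{k-1}^2v_{k-1}+\tfrac38t\|a\|^2+\tfrac38\mu\big(\zeta-\tfrac13\big)\|a'-a\|^2.\tag{3.8}$$

In both cases below we use two consequences of (3.1):

$$D(0,y)\ge\tfrac38\|a\|^2,\qquad D(y,y')-\tfrac12\|a'-a\|^2\ge-\tfrac38\cdot\tfrac13\|a'-a\|^2.\tag{3.9}$$

*Accepted step.* Since $\mu\omega+\mu\beta=t^2-t=t_{k-1}^2$, the function values contribute
$$tv_k+t_{k-1}^2(v_k-v_{k-1})=t_k^2v_k-t_{k-1}^2v_{k-1}.$$
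The term in $P$ is nonnegative. The terms not covered by (3.9) are $\mu$ times

$$\omega D(x,y)+\beta D(x,z)+D(y',z)\ge\tfrac38\zeta\|a'-a\|^2 .$$

This inequality is trivial for $k=1$, and follows from (3.1) and (2.2) for $k\ge2$. Hence (3.8) holds.

*Rejected step.* Now $k\ge3$, so $t>2$. Thus $\theta=1/(t+t')\le\frac14\le\omega$, and the coefficient $\mu(\omega-\theta)$ of $P$ is nonnegative. Since $F(z)\ge F(x)=v_{k-1}=v_k$, the function values contribute at least $tv_k=t_k^2v_k-t_{k-1}^2v_{k-1}$. We next verify that

$$(1-\theta)D(x,y')-(2-\theta)D(z,y')+e_k/\mu\ge\tfrac12D(x,y').\tag{3.10}$$

We have $z-y'=\theta d$ and $y'-x=(1-\theta)d$. If $f$ is quadratic, then
$$D(z,y')=\frac{\theta^2}{(1-\theta)^2}D(x,y')\le\tfrac19D(x,y'),$$
and (3.10) follows from $\frac34-\frac29>\frac12$. Otherwise we use (3.1) together with $2-\theta=1/\sigma$, $\theta=\sigma/t'$ and $\mu=tt'\sigma$:

$$\mu(2-\theta)D(z,y')\le\tfrac23\,\frac{t\sigma^2}{t'}\|d\|^2=\tfrac23\sigma(1-\sigma)\|d\|^2\le e_k .$$

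This again gives (3.10). Finally, $2\le\beta^{-1}+1$, so (3.1) and (2.2) yield
$$\omega D(x,y)+\tfrac12D(x,y')\ge\tfrac38\zeta\|a'-a\|^2 .$$
Hence (3.8) holds in this case too.

To deduce (3.7), apply (2.2) and parts (a) and (b) of Lemma 2.1:

$$\begin{aligned}(t_k-r_{k-1})\|a\|^2+r_k\|a'\|^2&=t_k\big(\sigma_{k-1}\|a\|^2+\sigma_k\|a'\|^2\big)\\&\ge\frac{\mu_k\,\sigma_{k-1}}{(\sigma_{k-1}+\sigma_k)t_{k+1}}\|a'-a\|^2\ \ge\ \mu_k\big(\tfrac13-\zeta_k\big)\|a'-a\|^2 .\end{aligned}$$

Multiplying by $\frac38$ and adding to (3.8) completes the proof. □

### 3.3 Proof of Theorem 3.1

Let $B_n=U_0+\sum_{k=1}^ne_k$. We first show that

$$t_n^2v_n+\tfrac12U_{n+1}\le B_n\qquad(n\ge1).\tag{3.11}$$

Sum (3.7) over $k=1,\dots,n$. For $k\le n$ the total coefficient of $K_k$ is $\mu_k+\mu_{k-1}-t_k=t_{k-1}^2+\nu_k$. By (3.2) and $r_0=0$,

$$t_n^2v_n+\Big[U_n-\mu_nK_{n+1}-\tfrac38r_n\|a_{n+1}\|^2\Big]\le B_n+\sum_{k=1}^n\nu_kK_k.\tag{3.12}$$

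The last sum is nonpositive. Indeed, both update rules give $t_{k+1}\|w_{k+1}\|\le t_k\|d_k\|$. By Lemma 2.1(c), $\nu_{k+1}\|w_{k+1}\|^2\le\nu_k\|d_k\|^2$ for $k\ge2$. As $\nu_1=0$ and $w_2=0$, the sum is at most $-\frac12\nu_n\|d_n\|^2$.

To bound the bracket, eliminate $K_{n+1}$ by (3.2), and note that $(1+\beta_n)r_n=t_n^2/t_{n+1}=t_{n+1}-1$. The bracket equals

$$\frac{\beta_nU_n+U_{n+1}+Q}{1+\beta_n},\qquad\text{where}\quad Q=t_{n+1}N_{n+1}-\tfrac38(t_{n+1}-1)\|a_{n+1}\|^2 .$$

By (3.5),
$$Q\ge\tfrac18(3-t_{n+1})\|a_{n+1}\|^2+\tfrac12t_{n+1}\|\xi_{n+1}\|^2 .$$

If $n\le2$, then $t_{n+1}<3$. So $Q\ge0$, and the bracket is at least $\frac12U_{n+1}$.

If $n\ge3$, we use $\|a_{n+1}\|^2\le4\|\xi_{n+1}\|^2+\frac43\|G_{n+1}\|^2$, a case of (2.2). It gives

$$Q\ge-\frac{t_{n+1}}6\|G_{n+1}\|^2=-\frac{\|u_n-u_{n+1}\|^2}{6t_{n+1}}\ge-\frac{2(U_n+U_{n+1})}{3t_{n+1}} .$$

Since $t_n>\frac53$, we have $\beta_n\ge2/(3t_{n+1})$. The bracket is therefore at least
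$$\frac{t_{n+1}-\frac23}{t_n+t_{n+1}-1}\,U_{n+1}\ge\tfrac12U_{n+1},$$
where the last step uses $\sigma_n\ge\frac13$. This proves (3.11).

For FISTA, and for MFISTA with quadratic $f$, we have $B_n=U_0=\frac12\|x_0\|^2$. The theorem follows with $M=1$.

In the remaining case $B_0=B_1=B_2=U_0$, and $U_1\le U_0$ by (3.2) and (3.5). Together with (3.11), this gives $\|u_j\|^2\le4B_{k-1}$ for all $j\le k$. Since $z_j=(1-t_j^{-1})x_{j-1}+t_j^{-1}u_j$, the point $x_{k-1}$ lies in the convex hull of $u_0,\dots,u_{k-1}$. Hence

$$e_k\le\frac{\|u_k-x_{k-1}\|^2}{6t_k^2}\le\frac{32\,B_{k-1}}{3(k+1)^2}\qquad(k\ge3).$$

Euler's product for the hyperbolic sine, with $s=\sqrt{32/3}$, now yields

$$\frac{B_n}{U_0}\le\prod_{j\ge4}\Big(1+\frac{s^2}{j^2}\Big)=\frac{243}{22715}\cdot\frac{\sinh(\pi s)}{\pi s}<15 .$$

(If $U_0=0$, the same recursion gives $B_n=0$.) With (3.11), this completes the proof. □

## 4 Limits to Improvement: A Deblurring Problem with Two Pixels

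Consider problem (1.2) for $1\times2$ images, with

$$\mathcal A=\begin{pmatrix}1-\alpha&\alpha\\ \alpha&1-\alpha\end{pmatrix},\quad 0\le\alpha\le\tfrac12,\qquad b=\big(\tfrac12,\tfrac12\big),\qquad C=[0,1]^2.\tag{4.1}$$

The isotropic and the anisotropic TV both equal the absolute difference of the two pixels. As in [4], $f$ is the least squares term, and $g$ comprises the TV term and the constraint. Then $L(f)=2$, the unique minimizer is $b$, and $F_*=0$. Put

$$\mathbf e=\frac{(1,-1)}{\sqrt2},\qquad\rho=\frac{2(1-2\alpha)^2}L,\qquad\ell=\frac{2\sqrt2\,\lambda}L .$$

Along the line through $b$ in the direction $\mathbf e$,

$$F(b+s\mathbf e)=L\big(\tfrac\rho2s^2+\ell|s|\big),\qquad p_L(b+s\mathbf e)=b+\mathcal T_\ell\big((1-\rho)s\big)\,\mathbf e.\tag{4.2}$$

The first formula holds when $b+s\mathbf e\in C$, that is, when $|s|\le1/\sqrt2$. The second holds whenever its right-hand side lies in $C$.

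### 4.1 Longer Steps

To defeat MFISTA we need an oscillation whose amplitude decreases at every step without tending to zero. The next lemma provides one. Set $\beta_0=0$.

**Lemma 4.1.** *Let $\kappa>\frac13$. There is $c_0>0$ for which the sequence defined by*

$$c_{k+1}=\kappa I_k-1,\qquad I_k=(1+\beta_k)c_k+\beta_kc_{k-1}\qquad(k\ge0)\tag{4.3}$$

*is strictly decreasing and converges to $1/(3\kappa-1)$.*

**Proof:** We first establish the following claim.

$(*)$ *If $c_0,\dots,c_k>0$ and $c_{k+1}\ge c_k$ for some $k$, then all terms are positive and the sequence is eventually strictly increasing.*

Take the least such $k$. We show that $I_{k+1}\ge I_k$. If $k\le1$, then $\beta_k=0$ and $I_{k+1}\ge c_{k+1}\ge c_k=I_k$.

If $k\ge2$, then $c_{k-2}>c_{k-1}>c_k$. Also $c_{k+1}\ge c_k$ means that $I_k\ge I_{k-1}$, so $I_k\ge(1+2\beta_{k-1})c_{k-1}$. This rearranges to

$$(1+\beta_k-2\gamma_{k-1})(c_{k-1}-c_k)\le2\gamma_{k-1}c_k .$$

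By Lemma 2.1(d), the first factor is at least $2\beta_k$, and hence $\beta_k(c_{k-1}-c_k)\le\gamma_{k-1}c_k\le2\gamma_kc_k$. Consequently,

$$I_{k+1}-I_k\ge(1+2\beta_{k+1})c_k-I_k=2\gamma_kc_k-\beta_k(c_{k-1}-c_k)\ge0 .$$

In all cases $c_{k+2}\ge c_{k+1}\ge c_k>0$. Since $\beta_j$ is strictly increasing for $j\ge1$, induction gives $I_j>I_{j-1}$ and $c_{j+1}>c_j$ for all $j\ge k+2$. This proves $(*)$.

Now let $\Omega_-$ be the set of $c_0>0$ for which some term is negative. Let $\Omega_+$ be the set of $c_0>0$ for which $c_0,\dots,c_k>0$ and $c_{k+1}>c_k$ for some $k$. Both sets are open, and they are disjoint by $(*)$. The set $\Omega_-$ contains $(0,1/\kappa)$.

To see that $\Omega_+$ is nonempty, note that $c_k$ is an affine function of $c_0$. Its slope $\psi_k$ satisfies

$$\psi_0=1,\qquad\psi_{k+1}=\kappa\big((1+\beta_k)\psi_k+\beta_k\psi_{k-1}\big).\tag{4.4}$$

All $\psi_k$ are positive, and $\psi_{k+1}\ge\kappa(1+2\beta_k)\min\{\psi_k,\psi_{k-1}\}$ for $k\ge1$. Since $\kappa(1+2\beta_k)\to3\kappa>1$, we get $\psi_k\to\infty$. In particular $\psi_{k+1}>\psi_k$ for some $k$, so every sufficiently large $c_0$ lies in $\Omega_+$.

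As $(0,\infty)$ is connected, some $c_0$ belongs to neither set. For this $c_0$ all terms are nonnegative. Suppose that $c_k=0$ for some $k\ge1$. Then $1=\kappa I_{k-1}\ge\kappa c_{k-1}$, and so $c_{k+1}=\kappa\beta_kc_{k-1}-1<0$, a contradiction. Thus all terms are positive. By $(*)$ and $c_0\notin\Omega_+$, they decrease strictly. Their limit $c$ satisfies $c=3\kappa c-1$. □

**Theorem 4.1.** *Consider problem (1.2) with the data (4.1), and let $0<L<\frac34L(f)$. For all sufficiently small $\alpha\ge0$ there are $\lambda>0$ and $x_0\in C$ such that FISTA and MFISTA generate the same sequence, and*

$$F(x_0)>F(x_1)>F(x_2)>\cdots,\qquad\lim_{k\to\infty}F(x_k)>F_* .$$

**Proof:** Since $L<\frac32$, we have $\rho>\frac43$ for all small $\alpha$. Take the sequence of Lemma 4.1 with $\kappa=\rho-1$. Choose $\lambda$ so that $\ell c_0\le1/\sqrt2$, and let $x_0=b+\ell c_0\mathbf e$.

We show by induction that every step is accepted and that $x_k=b+(-1)^k\ell c_k\mathbf e$. If this holds up to index $k$, then $y_{k+1}=b+(-1)^k\ell I_k\mathbf e$. Since $0<c_{k+1}<c_0$, relations (4.2) and (4.3) give
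$$z_{k+1}=b+(-1)^{k+1}\ell c_{k+1}\mathbf e .$$
Because $c_{k+1}<c_k$, we have $F(z_{k+1})<F(x_k)$, and the step is accepted.

Finally, $F(x_k)\ge L\ell^2c_k>L\ell^2/(3\rho-4)$ for all $k$, whereas $F_*=0$. □

When $\rho<2$, ISTA with the same step and starting point solves this problem in finitely many iterations.

**Remark 4.1.** The construction tunes one parameter, so it does not assert failure for generic data. The tuned parameter need not be the starting point. Choose $\lambda$ so that $\ell c_1=1/\sqrt2$, and let $x_0$ be near $b+s\mathbf e$ for any $s>\ell c_0$. Both bound constraints are then strictly active in the first step, so $x_1=(0,1)$. Since $y_2=x_1$, the later iterates are those of the proof. Thus both methods fail from an open set of (infeasible) starting points.

**Remark 4.2.** Nonsmoothness is not responsible for the failure. Let $\frac43<\rho<2$, $L=1$, $g=0$ and $f(s)=\frac\rho2(|s|-\frac1\rho)_+^2$ on $\mathbb R$. For $|s|>1/\rho$ we have $p_1(s)=(1-\rho)s+\operatorname{sgn}s$. Since $I_k\ge c_k>1/(3\rho-4)>1/\rho$, both methods produce $x_k=(-1)^kc_k$ from $x_0=c_0$. The function values again decrease strictly to a positive limit.

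### 4.2 The Constant

The next result adapts the linear example of [14] to the model (4.1) and to MFISTA.

**Proposition 4.1.** *Let $\alpha=\frac12$ in (4.1). For every $L>0$ and $k\ge1$ there are $\lambda>0$ and $x_0\in C\setminus\{b\}$ for which both methods satisfy*

$$F(x_k)-F_*\ge\frac{L\|x_0-b\|^2}{2t_k(t_k+1)} .$$

**Proof:** Here $\rho=0$. Let $x_0=b+R\mathbf e$ with $0<R\le1/\sqrt2$, and put $S_j=t_j^{-2}\sum_{i=1}^jt_i^3$. Since $\sum_{i=1}^jt_i=t_j^2$, the number $S_j$ is a weighted average of $t_1^2,\dots,t_j^2$, and it increases strictly with $j$. Choose $\lambda$ so that $\ell=R/(2S_k)$.

As long as each step is accepted and satisfies $z_j=y_j-\ell\mathbf e$, we have
$$u_j=b+(R-\ell t_j^2)\mathbf e,\qquad t_j^2x_j=t_{j-1}^2x_{j-1}+t_ju_j,$$
and hence $x_j=b+(R-\ell S_j)\mathbf e$. For $j\le k$ these coordinates are positive and strictly decreasing. By (4.2) and induction, the first $k$ steps are indeed of this form. Thus $F(x_k)=LR^2/(4S_k)$.

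Summing $t_i^4-t_{i-1}^4=2t_i^3-t_i^2$ gives
$$2\sum_{i\le k}t_i^3=t_k^4+\sum_{i\le k}t_i^2\le t_k^4+t_k^3 .$$
So $2S_k\le t_k(t_k+1)$, as required. □

Since $t_k/k\to\frac12$, the worst-case error of FISTA over starting points within distance $R$ of $X_*$ is $(2+o(1))LR^2/k^2$ for every $L\ge\frac34L(f)$. For smaller $L$ it does not tend to zero. The asymptotically best constant step is therefore $4/(3L(f))$, with error $(\frac32+o(1))L(f)R^2/k^2$. The same conclusions hold for MFISTA on problems with quadratic $f$.

## 5 The Step of the Fast Denoising Method

We recall the dual formulation of constrained TV denoising from [4, Section 4], writing $p$ for the pair of dual matrices. The dual problem is to minimize the convex function

$$h(p)=\|b-\lambda\mathcal L(p)\|^2-\operatorname{dist}\big(b-\lambda\mathcal L(p),\,C\big)^2$$

over a set $\mathcal P$. Here $\mathcal L^T$ is the discrete gradient on $m\times n$ images, and $\mathcal P$ is a product of unit discs and intervals $[-1,1]$. By [4, Lemmas 4.1 and 4.2],
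$$\nabla h(p)=-2\lambda\mathcal L^TP_C\big(b-\lambda\mathcal L(p)\big),\qquad L(h)\le16\lambda^2 .$$

FGP is FISTA for this problem, started at $p_0=0$. Its basic step is

$$y\mapsto P_{\mathcal P}\Big[y+\frac c\lambda\,\mathcal L^TP_C\big(b-\lambda\mathcal L(y)\big)\Big],\tag{5.1}$$

with $c=\frac18$ in [4]. In the presence of constraints $h$ is generally not quadratic, so the next result needs Theorem 3.1 for general $f$.

**Corollary 5.1.** *(a) If $0<c\le\frac16$, then for either TV, every nonempty closed convex $C$ and every dual solution $p^*$,*
$$h(p_k)-h(p^*)\le\frac{4\lambda^2\|p^*\|^2}{c\,(k+1)^2}\qquad(k\ge1).$$

*(b) Let $c>\frac16$, let $m,n$ be sufficiently large, and let $C=\mathbb R^{m\times n}$. Then the supremum over nonconstant images $b$ of $(h(p_k)-h(p^*))/\|p^*\|^2$ tends to infinity with $k$. Here $p^*$ is the dual solution of least norm.*

**Proof:** The step (5.1) corresponds to $L=2\lambda^2/c$. If $c\le\frac16$, then $L\ge12\lambda^2\ge\frac34L(h)$, and (a) follows from Theorem 3.1.

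For (b), the grid Laplacian $\mathcal L\mathcal L^T$ has largest eigenvalue $\Lambda=4\cos^2\frac\pi{2m}+4\cos^2\frac\pi{2n}$. For large $m,n$ we thus have $\kappa:=c\Lambda-1>\frac13$. Fix $k$, and let $b$ be a corresponding eigenvector of sufficiently small norm. Then $p^*=\mathcal L^T(b)/(\lambda\Lambda)$ and $h(p^*)=0$, and the projection in (5.1) is inactive during the first $k$ steps. These steps are linear, and they give $b-\lambda\mathcal L(p_k)=(-1)^k\psi_kb$ with $\psi_k$ as in (4.4). The ratio in question equals $\lambda^2\Lambda\psi_k^2$, which tends to infinity. □

## 6 Summary

With a constant step and exact proximal maps, FISTA and MFISTA have an $O(1/k^2)$ guarantee on convex composite problems precisely when the step is at most $4/(3L(f))$. At the endpoint, the bound of Beck and Teboulle improves by a quarter for FISTA, for FGP, and for MFISTA on least squares models. Beyond it, even convergence of the function values can fail, and the monotonicity test does not prevent this. We have not determined whether the factor 15 for MFISTA with nonquadratic $f$ can be reduced to 1.

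## A Appendix – Proof of Lemma 2.1

We use the values $t_2=1.6180\ldots$, $t_3=2.1935\ldots$ and $t_4=2.7497\ldots$

**(a)** The relation $t_{k+1}^2-t_k^2=t_{k+1}$ reads $(t_k+t_{k+1})\sigma_k=t_{k+1}$. This gives the formulas for $\sigma_k$ and for $t_k-r_{k-1}$. The number
$$\varepsilon_k:=\sigma_k-\tfrac12=\sqrt{t_k^2+\tfrac14}-t_k$$
is positive, so $t_k\ge(k+1)/2$ for $k\ge1$, and $\varepsilon_k$ decreases to zero. From $t_{k+1}-1=t_k^2/t_{k+1}$ we get $1+\beta_k=t_k/(t_{k+1}\sigma_k)$, which gives the formula for $\mu_k$. The formula for $\omega_k$ follows from $\omega_k=(t_k-1-\beta_k)/t_k$.

For later use, note that $1/\varepsilon_k=8t_k+4\varepsilon_k$. Hence $\varepsilon_k\le1/(8t_k)$ and $\varepsilon_k^{-1}-\varepsilon_{k-1}^{-1}\le8\sigma_{k-1}$. It follows that for $k\ge2$,

$$0<\sigma_{k-1}-\sigma_k\le8\sigma_{k-1}\varepsilon_{k-1}\varepsilon_k\le\frac{\sigma_1\varepsilon_1}{t_k}\le\frac{0.075}{t_k}.\tag{A.1}$$

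**(b)** For $k=1$ the left-hand side is $1/t_2^2>\frac13$. For $k\ge2$, since $\sigma_{k-1}>\sigma_k$, it suffices to prove $\zeta_k+1/(2T)\ge\frac13$, where $T=t_{k+1}$. With $s=t_k-1=T-\frac32-\varepsilon_k$, we have

$$\zeta_k=\frac{s(T-1)}{T^2+s(2T-1)} .$$

Clearing denominators, the required inequality becomes $s(2T^2+2T-3)\ge(2T-3)T^2$. Equivalently,

$$2\big(T-\tfrac32\big)^2\ge\varepsilon_k(2T^2+2T-3).$$

Now $2T^2+2T-3=2t_k^2+4t_k+4\sigma_k-3\le2t_k^2+4t_k$. The right-hand side is therefore at most $(t_k+2)/4\le(T+\frac32)/4$. The inequality $2(T-\frac32)^2\ge(T+\frac32)/4$ holds at $T=2.19$, and the difference of its two sides increases thereafter. Since $T\ge t_3>2.19$, this proves (b).

**(c)** From $(t_k+t_{k+1})\sigma_k=t_{k+1}$ we get $2t_{k+1}\sigma_k=t_{k+1}+\sigma_k^2$. Hence, by (a),

$$\nu_k=t_k(t_{k+1}\sigma_k-t_k\sigma_{k-1})=\tfrac12t_k(\sigma_k-\eta_k),\qquad\text{where }\ \eta_k=\sigma_{k-1}^2-\sigma_k^2>0 .$$

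Directly, $\nu_1=\mu_1-1=0$. For $k\ge2$, (A.1) and $t_{k+1}\le2t_k$ give $\eta_kt_{k+1}\le4\sigma_1\cdot0.075<\frac14<\sigma_k^2$. This implies $(\sigma_k-\eta_k)/t_k\ge\sigma_k/t_{k+1}$. So $\nu_k>0$, and

$$\frac{\nu_k}{t_k^2}\ge\frac{\sigma_k}{2t_{k+1}}\ge\frac{\sigma_{k+1}-\eta_{k+1}}{2t_{k+1}}=\frac{\nu_{k+1}}{t_{k+1}^2}.$$

**(d)** For $k=2$ the claims follow from $\beta_1=0$, $\beta_2=0.2817\ldots$ and $\beta_3=0.4340\ldots$ Let $k\ge3$. Since $1-\beta_k=(1+\sigma_k)/t_{k+1}$,

$$t_kt_{k+1}\gamma_{k-1}=(1+\sigma_{k-1})\sigma_k+(\sigma_{k-1}-\sigma_k)t_k .$$

By (A.1), $\sigma_2<0.576$ and $\sigma_3<0.557$, this quantity lies in $[0.75,\,0.96]$. Using the lower bound at index $k+1$ and the upper bound at index $k$, we obtain

$$\frac{\gamma_k}{\gamma_{k-1}}\ge\frac{0.75}{0.96}\cdot\frac{t_k}{t_{k+2}}\ge\frac{0.75}{0.96}\cdot\frac{2.19}{2.19+1.12}>\frac12 .$$

Finally, $2\gamma_{k-1}\le2/(t_kt_{k+1})\le1/t_{k+1}\le1-\beta_k$. □
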